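# Threshold Policies for Multi-Attribute Sequential Search: A Sharp Loss Bound and a Characterization

Claude

*Autonomous unpublished manuscript*

We study a decision maker (DM) who meets independent options one at a time and pays to observe their attributes in a fixed order. Lim, Bearden, and Smith showed that thresholds on an option's expected value are optimal when its attributes are independent and the value function is expectation-monotonic. We extend their theorem to arbitrary integrable value functions and dependent attributes. Each inspection after an option's first is assigned a *defect*, which measures its worst violation of first-order stochastic dominance. Whenever the defects are finite, some threshold policy loses at most one quarter of their sum, and this constant is best possible. The earlier hypotheses force every defect to be zero. We then determine exactly which value functions admit a threshold policy that is optimal after every history, for all independent attribute distributions, costs, and status quo rewards. This class contains functions that are neither separable nor expectation-monotonic. A small hiring problem attains the loss bound.

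*Key words:* sequential search; multiattribute value functions; threshold policies; stochastic dominance

## 1. Introduction

This paper asks how much a decision maker (DM) gives up by summarizing a partly inspected option by its expected value. Consider a buyer of a used car, who can read the service record, then take a test drive, and then hire a mechanic. A natural rule is to buy when the current estimate of the car's worth is high, to walk away when it is low, and to pay for the next check in between. However, two cars with similar estimates may differ greatly in what the next check could reveal. The buyer would like to know when this difference can be ignored, and what ignoring it can cost.

Rules with two thresholds have a long history. MacQueen (1964) derived them for options that can be examined twice, and McCardle (1985) for a firm learning about a new technology. Ulu and Smith (2009) allowed general beliefs in the adoption problem and obtained monotone policies under likelihood-ratio assumptions. Klabjan et al. (2014) studied which attributes of an object to discover. Kazempouresmati (2015) considered general value functions and jointly distributed attributes for two objects with two attributes each.

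The closest work is that of Lim et al. (2006), who introduced the Sequential Multi-Attribute Option Search Problem (SMOSP). Their journal article proves that a threshold policy is optimal for separable value functions. Proposition 1 of its manuscript version, to which we refer throughout, covers the larger class of expectation-monotonic functions. It assumes independent attributes, gives no guarantee outside that class, and has no converse.

General tools address parts of this question. Smith and McCardle (2002) explain how dynamic programs inherit monotonicity from their transition laws. For martingales, stochastically monotone transitions are the Lipschitz kernels of Kellerer (1972); see also Beiglböck et al. (2016). Müller (1997) bounds the effect of perturbing a transition law. In a related sampling problem, Krishnamurthy (2012) bounds the loss of a monotone strategy when the model is close to one that satisfies his structural assumptions.

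We make two contributions. Proposition 1 bounds the loss of a threshold policy by one quarter of a sum of defects, assumed finite, and shows that the constant is sharp. It requires neither independent attributes, nor monotonicity, nor a nearby well-behaved model. Its zero-defect case already contains the theorem of Lim et al. That case follows from standard monotonicity arguments, so the new content is the sharp bound. Proposition 2 gives a necessary and sufficient condition on the value function for thresholds to be optimal, after every history, in all instances with independent attributes. We know of no earlier version of either result.

Section 2 states the loss bound and constructs the policy. Section 3 proves the characterization, Section 4 works through a hiring problem, and Section 5 concludes. The Appendix contains the proof of the loss bound.

## 2. Loss Bound and Algorithm

We set out the model in Section 2.1, state the main result in Section 2.2, and describe the policy that achieves it in Section 2.3.

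### 2.1. Problem Statement

The DM meets options $n=1,\dots,N$ in order and may select at most $H$ of them. Rejection is final. Option $n$ has value $f(X_{n,1},\dots,X_{n,K})$, where attribute $k$ lies in a measurable space $\Omega_k$ and $f$ is measurable. Attributes are observed in order, at costs $c_{n,k}\ge0$. Selecting an option unseen costs $c_{n,0}\ge 0$. Ending the search with $h$ selections pays a status quo reward $v_{N+1}^h$. The DM maximizes the expected total of selected values and status quo reward, net of costs.

Different options are independent, but the attributes of one option may be dependent. A *history* of length $k$ is a point $x\in\Omega_1\times\dots\times\Omega_k$. The law of the next attribute is specified by a probability kernel at every history. We assume that $f$ is integrable conditional on each history, including the empty one. Let $m_n(x)$ be the conditional expected value of option $n$, and put $M_{n,k}=m_n(X_{n,1},\dots,X_{n,k})$. This sequence is a martingale in $k$.

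For a stopping time $\tau\in\{1,\dots,K\}$ and a real number $r$, define
$$J_n(\tau;r)=E\Big[(M_{n,\tau}-r)^+-\sum_{k=2}^{\tau}c_{n,k}\Big],\qquad J_n^*(r)=\sup_\tau J_n(\tau;r).$$
Let $v_n^h$ be the optimal expected future reward on reaching option $n$ with $h$ selections. Then $v_n^H=v_{N+1}^H$. For $h<H$, with $a=v_{n+1}^h$ and $b=v_{n+1}^{h+1}$,
$$v_n^h=\max\big\{v_{N+1}^h,\ \ a,\ \ b+m_n(\emptyset)-c_{n,0},\ \ a-c_{n,1}+J_n^*(a-b)\big\}.\tag{1}$$
The four terms correspond to the four *opening actions*: terminate, reject unseen, select unseen, and observe the first attribute.

### 2.2. Threshold Policies and Defects

A *threshold policy* specifies an opening action and thresholds $-\infty\le\beta_{n,k}^h\le\alpha_{n,k}^h\le\infty$ for each $n$ and $h$, with $\beta_{n,K}^h=\alpha_{n,K}^h$. After $k$ observations it rejects if $M_{n,k}<\beta_{n,k}^h$, selects if $M_{n,k}\ge\alpha_{n,k}^h$, and otherwise buys the next attribute.

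Fix an option $n$ and $1\le k\le K-1$. For a history $x$ of length $k$, let $F_x$ be the conditional distribution function of $M_{n,k+1}$. Define
$$A(x,x')=\int_{\mathbb R}\big(F_{x'}(t)-F_x(t)\big)^+dt,\qquad \varepsilon_{n,k}=\sup_{x,x'}\ \min\{A(x,x'),A(x',x)\},$$
where both histories have length $k$. We call $\varepsilon_{n,k}$ a *defect*. The minimum is zero exactly when one of the two laws dominates the other in the first-order sense. It is an unnormalized form of the violation area of Leshno and Levy (2002). Defects do not depend on the costs or the status quo, and they are finite if $f$ is bounded.

**Proposition 1.**

i) *In every SMOSP instance with finite defects, some threshold policy has expected reward at least*
$$v_1^0-\frac14\sum_{n=1}^N\sum_{k=1}^{K-1}\varepsilon_{n,k}.$$

ii) *If all defects are zero, some threshold policy is optimal after every history.*

iii) *Let $N\ge1$, $K\ge2$, numbers $e_{n,k}\ge0$, and $\eta>0$ be given. There is an instance with $H=N$, independent finitely valued attributes, and $\varepsilon_{n,k}\le e_{n,k}$ for all $n,k$, in which every threshold policy loses at least $\frac14\sum_{n,k}e_{n,k}-\eta$.*

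**Proof.** See the Appendix. □

Lim et al. call $f$ *expectation-monotonic* if $m_n(x)\le m_n(x')$ implies $m_n(x,y)\le m_n(x',y)$ for every value $y$ of the next attribute. With independent attributes, that attribute has the same law after both histories. Hence $F_x\ge F_{x'}$, all defects vanish, and part (ii) gives their theorem.

**Example 1.** The counterexample of Lim et al. has $N=1$ and $f=x_1^4(x_2-3)^3$, with independent attributes uniform on $[1,3]$ and $[1,7]$. The positive and negative parts of $(X_2-3)^3$ have means $32/3$ and $2/3$. The defect is therefore $(3^4-1)\cdot 2/3=160/3$. Whatever the costs and status quo, a threshold policy comes within $40/3$ of the optimum. For comparison, the option's mean value is $242$.

### 2.3. Dynamic Programming Algorithm

Fix an option, suppress its index, and fix $r$. Write $\psi(t)=(t-r)^+$. For each $\theta\in[0,1]$, put $U_K^\theta=\psi$ and define, for $k=K-1,\dots,1$,
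$$\begin{aligned}
Q_k^\theta(x)&=-c_{k+1}+E\big[U_{k+1}^\theta(M_{k+1})\mid x\big],\\
W_k^\theta(t)&=\sup_x\big\{Q_k^\theta(x)-(m(x)-t)^+\big\}-\theta\varepsilon_k,\\
U_k^\theta(t)&=\max\{\psi(t),W_k^\theta(t)\}.
\end{aligned}\tag{2}$$
Here $x$ ranges over histories of length $k$, and $t\in\mathbb R$. The supremum is a one-sided version of the envelope of McShane (1934). It is an optimistic estimate of the value of inspecting that depends only on the current mean. The charge $\theta\varepsilon_k$ offsets this optimism.

Lemma 3 in the Appendix shows that
$$I_k^\theta=\{t: W_k^\theta(t)\ge0\ \text{ and }\ W_k^\theta(t)>t-r\}$$
has the form $[\beta,\alpha)\cap\mathbb R$ with $\beta\le r\le\alpha$. We use these endpoints as thresholds, and we use $r$ as the threshold at $k=K$. The resulting rule stops at $\tau_\theta$, the first $k<K$ with $M_k\notin I_k^\theta$, or at $K$ if there is none. It then selects exactly when $M_{\tau_\theta}\ge r$.

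**DP Procedure**

**Step 0.** Set $\hat v_{N+1}^h=v_{N+1}^h$ for all $h$, and $\hat v_n^H=v_{N+1}^H$ for all $n$. Perform Steps 1 and 2 for $n=N,\dots,1$ and each $h<H$.

**Step 1.** Put $a=\hat v_{n+1}^h$, $b=\hat v_{n+1}^{h+1}$, and $r=a-b$. Choose $\theta$ for which $J_n(\tau_\theta;r)$ is at least its average over $\theta\in[0,1]$. Record the corresponding thresholds.

**Step 2.** Define $\hat v_n^h$ by the right side of (1), with $J_n(\tau_\theta;r)$ in place of $J_n^*(r)$. Record a maximizing opening action.

The output is a threshold policy with expected reward $\hat v_1^0$.

## 3. Special Case: Independent Attributes

Call $f$ *universal* if, in every instance with value function $f$ and independent attributes, some threshold policy is optimal after every history. In this section we identify all universal functions.

For a history $x$, the *section* $f_x=f(x,\cdot)$ is a function of the remaining attributes. A function of these attributes is a *signed product* if it can be written as
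$$\sigma\,w\prod_{i\in S}s_i(y_i).\tag{3}$$
Here $\sigma\in\{-1,1\}$, and $S$ is a possibly empty set of attributes. Each $s_i:\Omega_i\to\{-1,0,1\}$ takes both nonzero values, and $w\ge0$ is a function of the attributes outside $S$.

Let $x,x'$ be histories of the same length $k\in\{1,\dots,K-1\}$.

- They are *aligned* if $f_x-f_{x'}$ is a signed product with $k+1\notin S$.
- They are *exchanging* if there are two functions $a,b$ of attributes $k+2,\dots,K$ such that, for each $y\in\Omega_{k+1}$, either $f_{xy}=f_{x'y}$ or $\{f_{xy},f_{x'y}\}=\{a,b\}$.

Thus the next observation cannot reverse the ranking of an aligned pair. It can reverse that of an exchanging pair, but only by interchanging two fixed prospects.

A *test distribution* is a finitely supported product distribution $\mu$, and $\mu(g)$ denotes the expectation of $g$ under it.

**Lemma 1.** *Suppose a test distribution gives positive expectation to each of $g_1,\dots,g_l$, and let $g\not\equiv0$. Then some test distribution does the same and gives $g$ a nonzero expectation.*

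**Proof.** Choose $\xi$ with $g(\xi)\ne0$, and replace each marginal $\mu_i$ by $(1-\eta)\mu_i+\eta\delta_{\xi_i}$. The expectation of $g$ is a polynomial in $\eta$ that is nonzero at $\eta=1$. It is therefore nonzero for all small $\eta>0$, and for such $\eta$ the strict inequalities persist. □

**Lemma 2.** *Let $f$ be universal, let $x,x'$ have length $k\in\{1,\dots,K-1\}$, and let $\mu$ be a test distribution on attributes $k+2,\dots,K$. Put $g(t)=\mu(f_{xt})$ and $g'(t)=\mu(f_{x't})$. If $g(y)>g'(y)$ and $g(z)<g'(z)$, then $g(y)=g'(z)$ and $g(z)=g'(y)$.*

**Proof.** Give attribute $k+1$ the law $p\delta_y+(1-p)\delta_z$, and give the later attributes the law $\mu$. After $x$, the next expected value has law $\nu_p=p\delta_{g(y)}+(1-p)\delta_{g(z)}$, with mean $m(p)$. Define $\nu'_p$ and $m'(p)$ likewise for $x'$. The difference $m(p)-m'(p)$ is affine and changes sign at some $p_0\in(0,1)$. Let $m_0$ be the common mean there.

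If $\nu_{p_0}=\nu'_{p_0}$, then $g(y)$ and $g(z)$ lie in $\{g'(y),g'(z)\}$, and the conclusion follows. Suppose instead that these laws differ. Define
$$G(p,r)=\int(t-r)^+d\nu_p(t)-(m(p)-r)^+\ \ge 0,$$
and define $G'$ similarly. The integrals of $(t-r)^+$ determine a law and are continuous in $r$. Hence $G(p_0,r)\ne G'(p_0,r)$ for some $r\ne m_0$. By symmetry, assume $G(p_0,r)>c>G'(p_0,r)$ for some $c>0$. Choose $p$ near $p_0$, on the appropriate side, so that these inequalities persist and $m'(p)$ lies strictly between $m(p)$ and $r$.

Take $N=H=1$, $v_2^0=r$, and $v_2^1=0$. Let the first $k$ attributes be free, independent, and finitely supported, with $x$ and $x'$ both having positive probability. Let attribute $k+1$ cost $c$. Let each later attribute cost more than the range of $f$ on the finite support, so that it is never worth buying.

After $x$, the only optimal action is to inspect. After $x'$, the only optimal action is to reject if $r>m_0$ and to select if $r<m_0$. In the first case the DM rejects at a higher mean than one at which she inspects. In the second she selects at a lower mean than one at which she inspects. No threshold policy does either, which contradicts universality. □

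**Proposition 2.** *The following statements are equivalent.*

i) *The function $f$ is universal.*

ii) *All defects vanish in every instance with value function $f$ and independent attributes.*

iii) *For each $k=1,\dots,K-1$, every two histories of length $k$ are aligned or exchanging.*

**Proof.** Proposition 1(ii) shows that (ii) implies (i).

*(iii) implies (ii).* Consider an aligned pair with $f_x\ne f_{x'}$. The factors in (3) are measurable, since each is a constant multiple of a restriction of $f_x-f_{x'}$. If some $s_i(X_i)$ vanishes almost surely, then $F_x=F_{x'}$. Otherwise independence makes $w(y,\cdot)$ integrable and gives
$$m(x,y)-m(x',y)=\sigma\,E[w(y,\cdot)]\prod_{i\in S}E[s_i(X_i)].$$
This expression does not change sign with $y$, so $F_x$ and $F_{x'}$ are ordered.

For an exchanging pair, the two laws of $M_{k+1}$ differ only by a transfer of mass between the two points $E[a]$ and $E[b]$. They are again ordered.

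*(i) implies (iii).* We use backward induction on $k$, and prove in addition that every difference of two sections at length $k$ is a signed product. At length $K$ the differences are constants, so this additional claim holds.

Fix $x,x'$ of length $k<K$, and put $\rho_y=f_{xy}-f_{x'y}$. By induction, each $\rho_y$ is a signed product. Denote its components by $\sigma_y,w_y,S_y,s_{y,i}$.

*Case 1: $\mu(\rho_y)>0>\mu(\rho_z)$ for some $y,z$ and some test distribution $\mu$.* By Lemma 2, every test distribution satisfying these inequalities gives zero expectation to $f_{xy}-f_{x'z}$ and to $f_{xz}-f_{x'y}$. By Lemma 1, both functions vanish identically. We may therefore set
$$a=f_{xy}=f_{x'z},\qquad b=f_{x'y}=f_{xz}.$$
Now let $\rho_t\not\equiv0$. Lemma 1 lets us keep the two inequalities and arrange that $\mu(\rho_t)\ne0$. Apply the same argument to $(t,z)$ if $\mu(\rho_t)>0$, and to $(y,t)$ otherwise. It gives $\{f_{xt},f_{x't}\}=\{a,b\}$, so the pair is exchanging.

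Moreover, $\rho_t=s_{k+1}(t)\rho_y$ for all $t$, where $s_{k+1}$ has values in $\{-1,0,1\}$, $s_{k+1}(y)=1$, and $s_{k+1}(z)=-1$. Thus $f_x-f_{x'}$ is a signed product.

*Case 2: $\mu(\rho_y)\mu(\rho_z)\ge0$ for all $y,z$ and all test distributions $\mu$.* If every $\rho_y$ vanishes, the pair is aligned. Otherwise take any $y,z$ with $\rho_y,\rho_z\not\equiv0$, and use Lemma 1 to choose $\mu$ with $\mu(\rho_y)\mu(\rho_z)\ne0$.

Let $i\in S_y$ and write $s=s_{y,i}$. Integrate out all attributes except $i$ under $\mu$. Then $\rho_y$ becomes $\lambda s$ with $\lambda\ne0$, and $\rho_z$ becomes a function $q\not\equiv0$. For every finitely supported law $\nu$ on $\Omega_i$,
$$\lambda\,\nu(s)\,\nu(q)\ge0.$$
Consequently $\nu(s)=0$ implies $\nu(q)=0$. Indeed, if $\nu(q)\ne0$, mixing in a small point mass at which $s$ has a suitable sign would violate the inequality.

Apply this implication to point masses and to equal mixtures of two points. It shows that $q=0$ wherever $s=0$, and that $q(t)=-q(t')$ whenever $s(t)=1$ and $s(t')=-1$. Hence $q$ is a nonzero multiple of $s$. In particular $q$ changes sign, which forces $i\in S_z$. Then $q$ is also a multiple of $s_{z,i}$, so $s_{z,i}=\pm s$.

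By symmetry, all nonzero $\rho_y$ have the same set $S$. After absorbing signs into $\sigma_y$, they also have the same factors $s_i$. For $y,z,\mu$ as above,
$$0<\mu(\rho_y)\mu(\rho_z)=\sigma_y\sigma_z\,\mu(w_y)\mu(w_z)\prod_{i\in S}\mu(s_i)^2,$$
so $\sigma_y=\sigma_z$. Put $w(y,\cdot)=w_y$ when $\rho_y\not\equiv0$, and $w(y,\cdot)=0$ otherwise. This represents $f_x-f_{x'}$ as a signed product with $k+1\notin S$. The pair is aligned, and the induction is complete. □

**Example 2.** Let $f=x_1x_2+x_3$, with $x_1,x_2\in\{-1,1\}$ and $x_3$ real. The first term rewards a match between two components. The two histories of length one are exchanging, with $a=x_3+1$ and $b=x_3-1$. Sections at length two differ by constants. Thus $f$ is universal, although it is not separable. If $\Pr(X_2=1)=2/3$, then $m(-1)<m(1)$ but $m(-1,-1)>m(1,-1)$, so it is not expectation-monotonic either.

The characterization simplifies under common regularity conditions. Call $f$ *nested* if any two sections at the same length are ordered pointwise. For example, $f$ is nested if it is the final value of a real running score $t_k=\phi_k(t_{k-1},x_k)$, with each $\phi_k$ nondecreasing in its first argument.

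**Corollary 1.** *Suppose the attributes are real. Suppose also that, for each $j$, either $f$ is nondecreasing in attribute $j$, or $f$ is nonincreasing in it, or $\Omega_j$ is an interval and $f$ is continuous in it. Then $f$ is universal if and only if it is nested.*

**Proof.** If $f$ is nested, every pair is aligned with $S=\emptyset$.

Conversely, suppose $f$ is universal but not nested. Take a pair $x,x'$ with unordered sections and the greatest possible length $k$. Each $\rho_t$ then has constant sign, and there are $y,z$ with $\rho_y\ge0\ge\rho_z$, neither identically zero. Lemma 1 places us in Case 1 above.

Choose $\xi$ with $a(\xi)\ne b(\xi)$. The functions $f_x(\cdot,\xi)$ and $f_{x'}(\cdot,\xi)$ move in strictly opposite directions between $y$ and $z$, which excludes monotonicity in attribute $k+1$. Their difference takes both values $\pm(a(\xi)-b(\xi))$ and no other nonzero value, which excludes continuity on an interval. □

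**Corollary 2.** *Let $K\ge3$, let each $\Omega_k$ be an open interval, and let $f$ be continuous and strictly increasing in each attribute. Then $f$ is universal for every fixed order of inspection if and only if*
$$f(x)=\phi\Big(\sum_{k=1}^K u_k(x_k)\Big)$$
*for continuous functions $u_k$ and a strictly increasing function $\phi$.*

**Proof.** A function of this form is nested in every order.

For the converse we use a theorem of Debreu (1960). Consider a continuous complete preorder on a finite product of connected separable spaces, at least three of which affect the ordering. If the ordering induced on each set of coordinates is independent of the values of the others, then a sum of continuous functions of single coordinates represents the preorder.

Only the independence condition needs checking. Let $x,x'$ be values of a nonempty proper set of attributes, and suppose $f(x,y)\ge f(x',y)$. Increasing one coordinate of $x$ by a small $\eta>0$ gives a point $x^\eta$ with $f(x^\eta,y)>f(x',y)$. By Corollary 1, $f$ is nested in an order that inspects this set first. Hence $f(x^\eta,y')\ge f(x',y')$ for every $y'$. Letting $\eta\to0$ gives the required independence. □

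For instance, $x_1x_3+x_2$ on $(0,\infty)^3$ is universal in the order $1,3,2$ but not in the order $1,2,3$.

**Remark 1.** Universality concerns all histories, including those that an optimal policy never reaches. For strictly increasing functions, its failure also causes a loss in expected reward. Suppose each $\Omega_k\subseteq\mathbb R$ has at least two points, and $f$ is strictly increasing in each attribute but not nested. As in Corollary 1, we obtain $x,x',y,z,\mu$ with $g(y)>g'(y)$ and $g(z)<g'(z)$. By symmetry take $y>z$. Then $g(y)-g(z)>g'(y)-g'(z)>0$, so
$$G(p_0,m_0)=p_0(1-p_0)\big(g(y)-g(z)\big)>G'(p_0,m_0).$$
The construction in Lemma 2 therefore works for every $r\ne m_0$ near $m_0$.

Add to the support a history $x''$ that differs from $x'$ only in coordinate $k$. Its mean at $p_0$ differs from $m_0$, so we can choose $r$ and $p$ with the means after $x'$ and $x''$ on opposite sides of $r$. Because the first $k$ attributes are free, stopping at a proper prefix of $x'$ is now strictly suboptimal. The same is true for $x$, after which inspection is strictly best. Every optimal policy therefore reaches both histories, and so is not a threshold policy. This finite instance has only finitely many distinct threshold policies, so the best of them has a positive loss.

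## 4. Case Study: Hiring a Veteran or a Newcomer

A firm has an incumbent worth $110$ and one applicant, so that $N=H=1$, $v_2^0=110$, and $v_2^1=0$. A free interview reveals whether the applicant is a veteran or a newcomer, each with probability $1/2$. A trial assignment costing $c\in[0,20]$ then reveals an independent result, equally likely to be poor or good. A veteran is worth $90$ or $110$ accordingly, and a newcomer is worth $40$ or $150$.

The two areas between the distribution functions are $25$ and $20$. The defect is $20$, so Proposition 1 limits the loss to $5$.

The optimal policy rejects veterans and tests newcomers, earning $110+(20-c)/2$. However, a veteran has the higher expected value, $100$ against $95$. A threshold policy that tests newcomers must therefore test or hire veterans. These choices earn $110+(10-c)$ and $110+(10-c)/2$, respectively, while rejecting everyone earns $110$. Table 1 shows that the bound is attained at $c=10$.

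**Table 1.** Expected rewards in the hiring problem.

| Trial cost $c$ | Optimal policy | Best threshold policy | Loss |
|---|---|---|---|
| 0 | 120 | 120 | 0 |
| 5 | 117.5 | 115 | 2.5 |
| 10 | 115 | 110 | 5 |
| 15 | 112.5 | 110 | 2.5 |
| 20 | 110 | 110 | 0 |

If a successful newcomer were worth at most $110$, the value function would be nested and the loss would vanish at every cost.

## 5. Concluding Remarks

The cost of relying on thresholds is controlled by the extent to which the distributions of the next expected value cross. With finite defects, the loss is at most one quarter of their sum. With independent attributes, the aligned and exchanging conditions describe exactly the value functions for which thresholds are always optimal after every history.

Several questions remain. Proposition 2 ranges over all independent distributions, and we do not claim that zero defects are necessary for one fixed distribution. A defect is also a supremum over histories, so a bound that gives less weight to rare histories could be much smaller in applications. Finally, we have kept the inspection order fixed, and it would be useful to have a sharp bound when the DM chooses it adaptively.

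## Appendix. Lemmas and Proof of the Loss Bound

We prove two lemmas and then Proposition 1. In both lemmas the option and $r$ are fixed, the defects are finite, and the notation is that of Section 2.3.

Let $\mathcal L$ be the class of nondecreasing 1-Lipschitz functions from $\mathbb R$ to $\mathbb R$. These two properties correspond to Lemmas 3 and 4 of Lim et al. A supremum of members of $\mathcal L$ belongs to $\mathcal L$ if it is finite at one point.

**Lemma 3.** *The following hold for $1\le k\le K-1$ and $\theta\in[0,1]$.*

i) *We have $W_k^\theta,U_k^\theta\in\mathcal L$, and every history $x$ of length $k$ satisfies*
$$-(1-\theta)\varepsilon_k\le Q_k^\theta(x)-W_k^\theta(m(x))\le\theta\varepsilon_k.\tag{4}$$

ii) *If $\theta\le\theta'\le1$, then $0\le W_k^\theta-W_k^{\theta'}\le(\theta'-\theta)\sum_{j=k}^{K-1}\varepsilon_j$.*

iii) *We have $I_k^\theta=[\beta,\alpha)\cap\mathbb R$ for some extended real numbers $\beta\le r\le\alpha$.*

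**Proof.** Any $\varphi\in\mathcal L$ is absolutely continuous with $0\le\varphi'\le1$. Hence
$$E[\varphi(M_{k+1})\mid x]-E[\varphi(M_{k+1})\mid x']=\int\varphi'(t)\big(F_{x'}(t)-F_x(t)\big)\,dt\le A(x,x').$$
The martingale property gives $A(x,x')-A(x',x)=m(x)-m(x')$. Therefore
$$A(x,x')=(m(x)-m(x'))^++\min\{A(x,x'),A(x',x)\}\le(m(x)-m(x'))^++\varepsilon_k.$$

Argue backward from $U_K^\theta=\psi\in\mathcal L$. Taking $\varphi=U_{k+1}^\theta$ shows that the supremum in (2), at $t=m(x')$, is at most $Q_k^\theta(x')+\varepsilon_k$. The choice $x=x'$ shows that it is at least $Q_k^\theta(x')$. This proves (4). Each function of $t$ inside the supremum belongs to $\mathcal L$, so $W_k^\theta$ and $U_k^\theta$ do as well.

Part (ii) follows by backward induction, since expectations, suprema, and maxima preserve order and do not increase uniform distances.

For (iii), write $W=W_k^\theta$. The set $\{W\ge0\}$ is closed and extends upward, and the set $\{t:W(t)>t-r\}$ is open and extends downward. If their intersection is empty, take $\alpha=\beta=r$. Otherwise it is an interval of the stated form; let $t$ belong to it. If $t<r$, monotonicity shows that it contains $[t,r)$. If $t\ge r$, then $W(r)\ge W(t)-(t-r)>0$, so it contains $r$. In both cases $\beta\le r\le\alpha$. □

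The next proof adapts the prevailing-charge idea from Weber's (1992) proof of the Gittins index theorem. Here the charge is the artificial parameter $\theta$. Following its running minimum lets us compare all the rules $\tau_\theta$ through one process, although the error in (4) varies with $\theta$.

**Lemma 4.** *We have*
$$\int_0^1J(\tau_\theta;r)\,d\theta\ \ge\ J^*(r)-\frac14\sum_{k=1}^{K-1}\varepsilon_k.$$

**Proof.** By Lemma 3, $W_k^\theta(t)$ is jointly continuous in $(\theta,t)$, and $I_k^\theta$ shrinks as $\theta$ increases. Define the measurable function
$$\gamma_k(t)=\sup\big(\{0\}\cup\{\theta\in[0,1]:t\in I_k^\theta\}\big).$$
Then $t\in I_k^\theta$ for $\theta<\gamma_k(t)$, and $t\notin I_k^\theta$ for $\theta>\gamma_k(t)$. Also $W_k^\theta\ge\psi$ on $I_k^\theta$, and $W_k^\theta\le\psi$ off it. Continuity in $\theta$ gives
$$\begin{aligned}
W_k^\theta(t)&\ge\psi(t)&&\text{if }\gamma_k(t)>0\text{ and }\theta\le\gamma_k(t),\\
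W_k^\theta(t)&\le\psi(t)&&\text{if }\gamma_k(t)<1\text{ and }\theta\ge\gamma_k(t).
\end{aligned}\tag{5}$$

Along the full attribute sequence, put $\Gamma_0=1$ and
$$\Gamma_k=\min\{\Gamma_{k-1},\gamma_k(M_k)\}\quad(1\le k<K),\qquad Z_k=U_k^{\Gamma_{k-1}}(M_k)\quad(1\le k\le K).$$
Each $Z_k$ is integrable, because $|U_k^\theta(t)|\le C+|t|$ for a constant $C$ independent of $\theta$. Clearly $Z_k\ge\psi(M_k)$, with equality at $k=K$.

For $k<K$ we claim that
$$Z_k\ge W_k^{\Gamma_k}(M_k),\quad\text{with equality if }\Gamma_k>0,\tag{6}$$
$$Z_k=\psi(M_k)\quad\text{if }\Gamma_k<\Gamma_{k-1}.\tag{7}$$
Suppose first that $\Gamma_k=\Gamma_{k-1}$. Then $Z_k=\max\{\psi(M_k),W_k^{\Gamma_k}(M_k)\}$ and $\Gamma_k\le\gamma_k(M_k)$, so the first line of (5) gives (6). Suppose instead that $\Gamma_k<\Gamma_{k-1}$. Then $\Gamma_k=\gamma_k(M_k)<1$. The second line of (5) gives (7) and the inequality in (6). The first line gives equality in (6) when $\Gamma_k>0$.

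Since $\Gamma_k$ is determined by the first $k$ attributes,
$$D_k:=E[Z_{k+1}\mid X_1,\dots,X_k]-c_{k+1}-Z_k=Q_k^{\Gamma_k}(X_1,\dots,X_k)-Z_k.$$
By (4) and (6), we always have $D_k\le\Gamma_k\varepsilon_k$, and $D_k\ge-(1-\Gamma_k)\varepsilon_k$ when $\Gamma_k>0$. Considering the two signs of $D_k$ separately, we obtain
$$D_k^+-\Gamma_kD_k\le\Gamma_k(1-\Gamma_k)\varepsilon_k\le\varepsilon_k/4.\tag{8}$$

For every stopping time $\tau$, telescoping gives
$$E\Big[Z_\tau-\sum_{k=2}^\tau c_k\Big]=E[Z_1]+\sum_{k=1}^{K-1}E\big[D_k\mathbf 1\{\tau>k\}\big].\tag{9}$$
Since $Z_\tau\ge\psi(M_\tau)$, it follows that
$$J^*(r)\le E[Z_1]+\sum_{k=1}^{K-1}E[D_k^+].\tag{10}$$

Now fix an attribute sequence and any $\theta\in(0,1)$ other than the finitely many values $\gamma_k(M_k)$. Then $\tau_\theta>k$ exactly when $\theta<\Gamma_k$. If $\tau_\theta=k<K$, we have $\Gamma_k<\theta<\Gamma_{k-1}$, so (7) applies. Thus $Z_{\tau_\theta}=\psi(M_{\tau_\theta})$ whether or not the rule stops before $K$. Apply (9) to $\tau_\theta$ and integrate over $\theta$. Fubini's theorem yields
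$$\int_0^1J(\tau_\theta;r)\,d\theta=E[Z_1]+\sum_{k=1}^{K-1}E[\Gamma_kD_k].\tag{11}$$
Subtracting (11) from (10) and using (8) proves the lemma. □

**Proof of Proposition 1.**

*Part (i).* Put $B_n=\frac14\sum_k\varepsilon_{n,k}$, and denote the right side of (1) by $T_n^h(a,b)$. Lemma 4 and the choice of $\theta$ in Step 1 give
$$\hat v_n^h\ge T_n^h(\hat v_{n+1}^h,\hat v_{n+1}^{h+1})-B_n.$$
The identity $a+(t-a+b)^+=\max\{a,b+t\}$ shows that $T_n^h$ is nondecreasing in both arguments. It also shows that lowering both arguments by $\delta\ge0$ lowers $T_n^h$ by at most $\delta$. Backward induction now gives $\hat v_n^h\ge v_n^h-\sum_{j=n}^NB_j$ for all $n$ and $h$. Take $n=1$ and $h=0$.

*Part (ii).* If all defects vanish, the last inequality gives $\hat v_n^h=v_n^h$, and (4) gives $W_k^\theta(m(x))=Q_k^\theta(x)$ at every history. Hence $x\mapsto U_k^\theta(m(x))$ satisfies the Bellman recursion for the within-option stopping problem. The policy inspects only where $W_k^\theta\ge\psi$ and stops only where $W_k^\theta\le\psi$. On stopping, it selects exactly when $m(x)\ge r$. It therefore takes a maximizing action after every history.

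*Part (iii).* Let $H=N$, let all status quo rewards be zero, and let $L$ be large. Take independent attributes, with $X_{n,1}$ uniform on $\{0,1\}$. For $1\le k<K$, let $X_{n,k+1}$ equal each of $1$ and $-1$ with probability $e_{n,k}/L$, and $0$ otherwise. Let $\chi$ be the first nonzero entry of $x_2,\dots,x_K$, or $0$ if there is none. Define
$$f(x)=x_1(L\chi-1)-\sqrt L,\qquad \ell=-1-\sqrt L.$$

Among histories of length $k$, all except $(1,0,\dots,0)$ determine the value of the option, which is $\ell+1$, $\ell+L$, or $\ell-L$. After $(1,0,\dots,0)$, the next expected value equals each of $\ell\pm L$ with probability $e_{n,k}/L$, and equals $\ell$ otherwise. This law is stochastically ordered with the point masses at $\ell\pm L$. Against the point mass at $\ell+1$, one of the two areas is $e_{n,k}(L-1)/L$. Thus $\varepsilon_{n,k}\le e_{n,k}$.

Put
$$g_n=E[f^+\mid X_{n,1}=1]=\frac{L+\ell}{2}\Big(1-\prod_{k=1}^{K-1}\big(1-2e_{n,k}/L\big)\Big).$$
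Then $g_n\to\sum_ke_{n,k}$ as $L\to\infty$, so we may assume $\sqrt L\ge g_n/2$ for all $n$. Set $c_{n,2}=g_n/2$ and all other costs to zero.

Consider the policy that rejects when $X_{n,1}=0$, and otherwise inspects fully and selects if the value is positive. It earns $g_n/4$ from option $n$.

A threshold policy earns at most zero from option $n$ in expectation. Both expected values after the first attribute are negative, and the value is certain when $X_{n,1}=0$. A positive return would therefore require buying the second attribute when $X_{n,1}=1$, which yields at most $g_n/2$ conditional on that event. But the history $X_{n,1}=0$ has the higher mean, so the policy must then inspect or select after it. Either action yields at most $-g_n/2$. The two histories are equally likely, so the expected return is nonpositive.

Every threshold policy thus loses at least $\frac14\sum_ng_n$, which exceeds $\frac14\sum_{n,k}e_{n,k}-\eta$ for large $L$. □

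## References

Beiglböck, M., M. Huesmann, F. Stebegg. 2016. Root to Kellerer. *Séminaire de Probabilités XLVIII*. Springer. arXiv:1507.07690.

Debreu, G. 1960. Topological methods in cardinal utility theory. K. J. Arrow, S. Karlin, P. Suppes, eds. *Mathematical Methods in the Social Sciences, 1959*. Stanford University Press, 16–26.

Kazempouresmati, A. 2015. Multi-attribute search with general value function and jointly distributed attributes. Master's thesis, Technische Universität Wien.

Kellerer, H. G. 1972. Markov-Komposition und eine Anwendung auf Martingale. *Math. Ann.* 198 99–122.

Klabjan, D., W. Olszewski, A. Wolinsky. 2014. Attributes. *Games Econom. Behav.* 88 190–206.

Krishnamurthy, V. 2012. When to look at a noisy Markov chain in sequential decision making if measurements are costly? arXiv:1208.3291.

Leshno, M., H. Levy. 2002. Preferred by "all" and preferred by "most" decision makers: Almost stochastic dominance. *Management Sci.* 48 1074–1085.

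Lim, C., J. N. Bearden, J. C. Smith. 2006. Sequential search with multiattribute options. *Decision Anal.* 3 3–15. Manuscript version: Sequential search with multi-attribute options, University of Arizona.

MacQueen, J. B. 1964. Optimal policies for a class of search and evaluation problems. *Management Sci.* 10 746–759.

McCardle, K. F. 1985. Information acquisition and the adoption of new technology. *Management Sci.* 31 1372–1389.

McShane, E. J. 1934. Extension of range of functions. *Bull. Amer. Math. Soc.* 40 837–842.

Müller, A. 1997. How does the value function of a Markov decision process depend on the transition probabilities? *Math. Oper. Res.* 22 872–885.

Smith, J. E., K. F. McCardle. 2002. Structural properties of stochastic dynamic programs. *Oper. Res.* 50 796–809.

Ulu, C., J. E. Smith. 2009. Uncertainty, information acquisition, and technology adoption. *Oper. Res.* 57 740–752.

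Weber, R. 1992. On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2 1024–1033.
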